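# WHEN FEATURE BAGGING HELPS AT EVERY SNR: INTERACTIONS AND SPLIT CHAOS IN RANDOM FORESTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A random forest differs from bagged CART by hiding a random set of features from each split. The benefit is usually attributed to regularization at low signal-to-noise ratio (SNR). We establish a mechanism that needs no noise. Consider an isotropic Gaussian signal on $s$ binary features, and bootstrap CART trees of depth proportional to $s$ whose leaves are large enough to average out the noise. Over a wide range of `mtry`, feature bagging lowers population risk by a nonvanishing amount **if and only if the signal has interactions**. When all $p$ features are relevant, the range is $\log^2p\le\texttt{mtry}\le p-p^{4/5}$. The lower bound on the gain depends on neither `mtry` nor the SNR, and two trees suffice. The reason is that greedy splitting is chaotic: restricting the search asymptotically costs nothing, while interactions amplify one changed split into a constant fraction of changed splits. Randomizing only the root already gives a nonvanishing gain. A forest trained on $n$ observations also beats bagged CART of any depth trained on $n^{1+\zeta}$ observations, for some $\zeta>0$.

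## 1 Introduction

Each split of a random forest searches $m$ randomly chosen features out of $p$. The budget $m$ is called `mtry`, and $m=p$ gives bagged classification and regression trees (CART). Breiman (2001) suspected that the extra randomization reduces bias, but left the mechanism unexplained. We ask which signals make a forest more accurate than bagging, and how much randomization is needed.

Anonymous (2026) organizes this question around two quantities. Restricting the search loses fitted energy $D$, and averaging removes prediction diversity $V$. Under an isotropic Gaussian model, that paper obtains an SNR boundary determined by $V/D$. It does not determine the size of either quantity for recursive trees. It also notes that its SNR formula need not describe the population risk of a bootstrap forest.

The obstacle is feedback. A split changes the scores of all remaining features, these scores determine the next split, and two trees run this process on the same signal. One might expect mild randomization to make both $D$ and $V$ small. That is correct for additive signals. With interactions, we show that $D$ vanishes and $V$ does not.

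**Contributions.** First, we prove an interaction criterion for the population risk of bootstrap forests with response-dependent splits. The improvement holds on average over the prior, and also conditionally on the signal with probability tending to one.

Second, we identify its cause. Two nearly greedy trees disagree on a constant fraction of the features along a test point's path, and this disagreement reaches their predictions.

Third, we show that one random split per tree suffices, and that the gain is worth a polynomial increase in sample size.

### 1.1 Related work

Mentch & Zhou (2020) interpret feature bagging as regularization at low SNR. Curth et al. (2024) and Liu & Mazumder (2025) give experimental evidence that it also reduces bias. Consistency results such as those of Syrgkanis & Zampetakis (2020) bound the risk of CART forests but do not order forests and bagging.

The closest theorems concern additive structure. Chen et al. (2026) give conditions under which some budget improves forward selection with an orthogonal design, where a selection leaves all other scores unchanged. Mei et al. (2024; 2026) expand the risk of population CART forests and evaluate the expansions for linear signals. Our effect comes from the reordering of scores by interactions.

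The risk decomposition is due to Krogh & Vedelsby (1994), and we use the restriction–diversity form of Anonymous (2026). Our signal is a mixed spin-glass Hamiltonian, and testing a system with a fresh coordinate is the cavity idea of Mézard et al. (1987). Order couplings like that of Appendix B.2 are standard for particle systems with selection (De Masi et al., 2019). Belloni et al. (2024) prove anti-concentration for differences of general Gaussian maxima. Lemma C.3 uses the nesting of tree paths to obtain the square-root scale needed here.

**Notation and roadmap.** Write $[s]=\{1,\dots,s\}$ and $x_U=\prod_{j\in U}x_j$, and let $\triangle$ denote symmetric difference. Function norms and inner products use the uniform law on the cube. Limits are as $s\to\infty$. Positive constants $c,C$ may change between lines and depend only on the parameters $\alpha$ and $(a_q)$ below. Section 2 states the criterion, Section 3 gives its mechanism, and Section 4 draws two consequences. The appendix contains all proofs.

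## 2 An interaction criterion for feature bagging

### 2.1 Isotropic signals and the forest

Let $X$ be uniform on $\{-1,1\}^p$, where $s\le p\le2^s$. The signal depends on $s$ *relevant* features:

$$
f(x)=\sum_{\varnothing\ne U\subseteq[s]}g_Ux_U,\qquad g_U\sim N\Big(0,\ a_{|U|}\Big/\tbinom{s}{|U|}\Big)\ \text{independently}.\tag{1}
$$

The fixed number $a_q\ge0$ is the expected signal energy at order $q$. Assume $a_1>0$ and $\sum_qq^2a_q<\infty$. The signal *has interactions* if $a_q>0$ for some $q\ge2$, and is *additive* otherwise. Given $f$, we observe $n$ independent pairs with $Y=f(X)+\sigma\varepsilon$. Here $\varepsilon$ is independent standard Gaussian noise and $\sigma\ge0$ is fixed.

A tree $\widehat T$ is fitted to a bootstrap sample of size $n$. Each node above depth $d$ draws a *mask*, a uniform size-$m$ subset of $[p]$, whose members are *exposed*. Among exposed features giving two nonempty children, it splits on one that most reduces squared error. It stops if there is none. Leaves predict their sample means. Let $\widehat f_{B,m}$ average $B$ such trees, allowing $B=\infty$.

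Fix $\alpha\in(0,1)$ and assume

$$
d=\lfloor\alpha s\rfloor,\qquad n\ge p\,s^{25}2^d,\qquad \frac{\log^2s}{s}\le\gamma:=\frac mp\le1-s^{-1/5}.\tag{2}
$$

A path can therefore inspect a constant fraction of the relevant features. If $p$ is polynomial in $s$, the depth may be within $O(\log\log n)$ of $\log_2n$. If $p=s$, the budgets include both common defaults, $\sqrt p$ and $p/3$.

Let $\mathcal R(h\mid f)=\mathbb E[\|h-f\|^2\mid f]$, averaging over the training data and the algorithm's randomness. The gain over infinite bagging is

$$
G(f)=\mathcal R(\widehat f_{\infty,p}\mid f)-\mathcal R(\widehat f_{B,m}\mid f).\tag{3}
$$

### 2.2 The criterion

**Theorem 2.1 (Interaction criterion)** Assume (1) and (2), and let $2\le B\le\infty$.

(i) If the signal has interactions, then for every $\epsilon>0$,

$$
\liminf\mathbb E\,G(f)\ge c,\qquad \limsup\Pr\{G(f)\le\epsilon\}\le C\sqrt\epsilon.\tag{4}
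$$

In particular, $\Pr\{G(f)>0\}\to1$. The constants do not depend on $\sigma$, $m$, $p$, $n$ or $B$.

(ii) If the signal is additive, then $\mathbb E|G(f)|\to0$.

Any fixed amount of interaction is enough. Two feature-bagged trees then beat infinitely many bagged trees, even if each split hides a vanishing fraction of the features. The gain is thus asymptotically discontinuous at $\gamma=1$.

For $B=\infty$, Lemma 3.1 below implies that both predictors have vanishing variance over training samples. The gain is then a reduction in squared bias, as Breiman suspected. Part (ii) concerns only the budgets in (2). It does not exclude gains from masks exposing a bounded number of relevant features.

## 3 From one changed split to lasting diversity

### 3.1 Population search and the cost of restriction

Let $T$ be the depth-$d$ tree that uses the masks of $\widehat T$ with exact cell means of $f$. If no unused relevant feature is exposed, let it split on the unused relevant feature of least index. Let $T_F$ be the tree obtained with $m=p$.

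**Lemma 3.1 (Population reduction)** Under (1) and (2), and also when $m=p$, we have $\mathbb E\|\widehat T-T\|^2\to0$.

The bootstrap therefore creates no diversity in the limit. With $\mathbb E_\xi$ denoting the average over masks, define

$$
D=\|T_F\|^2-\mathbb E_\xi\|T\|^2,\qquad V=\mathbb E_\xi\|T-\mathbb E_\xi T\|^2.
$$

Each population tree is an orthogonal projection of $f$. An average of $B$ such trees consequently has risk $\|f-T_F\|^2+D-(1-B^{-1})V$. Lemma 3.1, Jensen's inequality and Cauchy–Schwarz give

$$
\mathbb E\big|G-(1-B^{-1})V+D\big|\to0.\tag{5}
$$

**Proposition 3.2 (Restriction is asymptotically free)** Under (1) and (2), $\mathbb E|D|\to0$. For an additive signal, $\mathbb EV\to0$ as well.

### 3.2 Split chaos

Grow $T$ and $T'$ on the same signal with independent masks. For an independent uniform test point $x$, let $S_k$ and $S'_k$ be the sets of the first $k$ features on its two paths. Put $\Delta_k=|S_k\setminus S'_k|$.

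**Theorem 3.3 (Split chaos)** Assume (1), (2), and that the signal has interactions. Then $\Pr\{\Delta_d\ge cs\}\to1$, and for every $\epsilon>0$,

$$
\limsup\Pr\{|T(x)-T'(x)|\le\epsilon\}\le C\epsilon.\tag{6}
$$

Informally, if the paths differ in a fraction $\delta$ of the features, interactions separate the two scores of each remaining feature by about $\sqrt\delta$. A fraction of about $\sqrt\delta$ of the features is then selected on only one path. Since $\sqrt\delta\gg\delta$, a small positive disagreement cannot sustain itself. Appendices C and D prove a version of this inequality from the scale $\delta=1/s$ upward, without assuming any regularity of the winning scores in time.

## 4 Consequences for budgets and sample size

The amplification needs only one initial disagreement.

**Corollary 4.1 (One random split)** Let $p=s$, let $d$ and $n$ satisfy (2), and suppose the signal has interactions. Use budget one at the root and budget $p$ at all other nodes. For $B\ge2$, the gain of this forest over infinite bagging satisfies $\liminf\mathbb EG\ge c$.

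Bagging cannot recover the gain by growing deeper trees or by using slightly more data.

**Corollary 4.2 (Polynomial advantage in sample size)** Assume Theorem 2.1(i) applies, with $p=s$ and $n=s^{26}2^d$. There is $\zeta>0$, depending only on $\alpha$ and $(a_q)$, with the following property. Let $\widetilde f$ be bagged CART on $\lfloor n^{1+\zeta}\rfloor$ observations, with any number of trees and any stopping or pruning rule, including full growth. Then

$$
\liminf\big\{\mathbb E\|\widetilde f-f\|^2-\mathbb E\|\widehat f_{B,m}-f\|^2\big\}\ge c.
$$

## 5 Discussion

With dense interactions, many greedy trees are almost equally accurate and make different errors. In the regime studied here, the bootstrap perturbs the scores too little to reach them, whereas mild feature masking does. This mechanism complements regularization at low SNR, which acts at nodes where noise drives the splits.

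The results are asymptotic, and the constants are not numerically useful. They use binary features and an isotropic Gaussian prior. The forest stops before its leaves become small, although the comparator in Corollary 4.2 need not. We prove a lower bound that is uniform over budgets. Whether all budgets in (2) have the same limiting risk remains open.

## Appendix contents

1. Appendix A represents a tree path by Gaussian walks.
2. Appendix B proves Lemma 3.1 and Proposition 3.2.
3. Appendix C proves three Gaussian estimates for deterministic paths.
4. Appendix D applies them to adaptive paths and proves Theorems 3.3 and 2.1.
5. Appendix E proves the corollaries.

Throughout, $s$ is sufficiently large. Constants in $O(\cdot)$ may also depend on $\sigma$.

## A Runs and score walks

### A.1 The path of a test point

Replace $g_U$ by $g_Ux_U$, where $x$ is the test point. The new coefficients have the same law and are independent of $x$. The cell fixing the coordinates in $S$ at their test values has mean $\sum_{U\subseteq S}g_U$. Splitting it on $j\in[s]\setminus S$ changes the mean by $\pm H_j(S)/\sqrt s$, where

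$$
H_j(S)=\sqrt s\sum_{U\subseteq S}g_{U\cup\{j\}}.
$$

The masks $\xi_0,\dots,\xi_{d-1}$ along the path are i.i.d. and independent of the coefficients. A *run* starts at $S_0=\varnothing$ and sets $S_{k+1}=S_k\cup\{J_k\}$. Here $J_k$ maximizes $|H_j(S_k)|$ over exposed $j\in[s]\setminus S_k$, with the fallback of Section 3.1. Ties have probability zero. With $b_k=|H_{J_k}(S_k)|$, orthogonality of successive splits gives

$$
T(x)=s^{-1/2}\sum_{k<d}H_{J_k}(S_k),\qquad \|T\|^2=\mathbb E_x\Big[s^{-1}\sum_{k<d}b_k^2\Big].\tag{7}
$$

For fixed sets, $\mathbb EH_j(S)H_j(S')=v(|S\cap S'|)$, where

$$
v(k)=\sum_{q=1}^sqa_q\binom{k}{q-1}\Big/\binom{s-1}{q-1},\qquad v(0)=a_1.
$$

Pascal's identity bounds each increment of $v$ by $\sum_qq(q-1)a_q/(s-1)$. Also $\binom{k'}{q-1}\le(k'/k)\binom{k}{q-1}$ for $q\ge2$ and $k'\le k$. Hence, for $k'\le k<s$,

$$
v(k)-v(k')\le C\,\frac{k-k'}s,\qquad v(k)-v(k')\ge c_\omega\frac{k-k'}s.\tag{8}
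$$

The lower bound requires interactions and $k\ge\omega s$ for a fixed $\omega>0$. It is our only use of interactions.

### A.2 Walks and ranks

The choices $J_0,\dots,J_k$ inspect only coefficients with at most one index outside $S_k$. For $j\notin S_{k+1}$, the increment $H_j(S_{k+1})-H_j(S_k)$ uses coefficients whose indices outside $S_k$ are exactly $J_k$ and $j$. These increments are therefore fresh independent Gaussians. Continue each selected feature's score with independent increments. This gives $s$ independent centered Gaussian walks with

$$
\operatorname{Var}W_j(k)=v(k),\qquad W_j(k)=H_j(S_k)\ \text{ for }j\notin S_k.
$$

Doob's inequality gives $\mathbb E\max_kW_j(k)^4\le C$.

At step $k$, list the unused relevant features by decreasing absolute score, followed by the other features in index order. Let $r_k$ be the first exposed position. The ranks $r_k$ are i.i.d. and independent of the coefficients. The run is a function of the ranks and coefficients, so the description of the walks also holds conditionally on the ranks.

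### A.3 A good event

Put $R=\lceil s/\sqrt{\log s}\rceil$. There are constants $\beta,C_0>0$ such that, with probability tending to one, a run is *good* in the following sense.

- **(G1)** Every $r_k\le R$.
- **(G2)** Every $b_k\ge\beta$.
- **(G3)** $\sum_kb_k^2\le C_0s$.
- **(G4)** For every set of $R$ steps, fewer than $R$ relevant features are hidden at all of them.

Indeed, (G1) fails with probability at most $s(1-\gamma)^R\le s\exp(-\log^{3/2}s)$.

For (G2), choose $\beta$ with $\Pr\{|N(0,a_1)|<\beta\}\le(1-\alpha)/4$. By Hoeffding's inequality, with probability tending to one, at most $(1-\alpha)s/2$ walks lie in $(-\beta,\beta)$ at each step. At least $(1-\alpha)s/2\ge R$ unused features then lie outside it.

Property (G3) follows from $\sum_kb_k^2\le\sum_j\max_kW_j(k)^2$ and Chebyshev's inequality. Finally, (G4) fails with probability at most $4^s(1-\gamma)^{R^2}\le4^se^{-s\log s}$.

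Consider an interval of $L\ge2R$ steps in a good run. By (G3), at least half have $b_k^2\le2C_0s/L$. By (G4),

$$
\text{all but }R\text{ relevant features are exposed at a step of the interval with }b_k^2\le2C_0s/L.\tag{9}
$$

## B Proofs for population search

### B.1 Proof of Lemma 3.1

Put $\epsilon=s^{-8}$ and condition on $f$, $x$ and the masks. The cells on the population path have at most $2pd$ possible children, each of volume at least $2^{-d}$. The bootstrap sum of a centered function $\phi$ has variance at most $2n\mathbb E\phi^2$.

Apply Chebyshev's inequality to the counts and centered response sums of these children, and use $\mathbb E\|f\|_\infty^2\le Cs$. Outside an event of probability $O(ps^22^d/(n\epsilon^2))=O(s^{-7})$, every count is within a factor $1\pm\epsilon$ of its expectation and every mean is accurate to $2\epsilon$.

In terms of child counts and means, CART maximizes

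$$
\frac{\sqrt{N_+N_-}}{N_++N_-}\,|\bar Y_+-\bar Y_-|.
$$

This is within $C\epsilon(1+h_j)$ of $h_j=|H_j(S_k)|/\sqrt s$, with $h_j=0$ for irrelevant features. The walks have bounded densities. Thus, outside an event of probability $O(s^3\epsilon\sqrt s)$, the numbers $0,|W_1(k)|,\dots,|W_s(k)|$ are at most $\sqrt s$ and more than $4C\epsilon\sqrt s$ apart at every step.

Together with (G1), this shows that with probability $1-O(s^{-9/2})$ the sample tree follows the population path and $|\widehat T(x)-T(x)|\le2\epsilon$.

In all cases, $|\widehat T-T|\le2\|f\|_\infty+\sigma\max_{\mathsf C}|\bar\varepsilon_{\mathsf C}|$. The maximum is over at most $(2p+1)^d$ nonempty cells. Given the design and bootstrap, each noise mean is Gaussian with variance at most one. The bound therefore has fourth moment $O(s^4)$. By Cauchy–Schwarz, the exceptional event contributes $O(s^{-1/4})$. ∎

### B.2 Proof of Proposition 3.2

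Let $\mathcal S=s^{-1}\sum_kb_k^2$. By (7), it suffices to find deterministic $e_s$ such that $\mathbb E|\mathcal S-e_s|\to0$ under both restricted and full search. Since $\mathbb E\mathcal S^2\le C$, we may condition on a rank sequence satisfying (G1).

Let $y_k$ list $|W_j(k)|$, $j\notin S_k$, in increasing order. Let $\tau_j$ be the step at which $j$ is selected, or $d$ if there is none. The sum $\sum_j\{W_j(\tau_j)^2-v(\tau_j)\}$ consists of orthogonal martingale increments and has second moment at most $Cs$. Moreover, $\sum_jv(\tau_j)=\sum_{k<d}v(k)+(s-d)v(d)$ is deterministic. Hence

$$
s\mathcal S=\sum_jv(\tau_j)-\|y_d\|_2^2+O_{L^2}(\sqrt s).\tag{10}
$$

*Concentration.* In law, $y_{k+1}$ is obtained from $y_k$ as follows. Delete the $r_k$-th largest entry, add independent $N(0,v(k+1)-v(k))$ variables, take absolute values, and sort. Deleting a fixed coordinate, taking absolute values and sorting are Euclidean contractions. Thus $\|y_d\|_2$ is a $\sqrt{v(d)}$-Lipschitz function of standard Gaussians. The Gaussian Poincaré inequality bounds its variance by $v(d)$. It follows that $\|y_d\|_2^2$ is within $C\sqrt s$ of its mean in $L^1$.

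*Comparison of means.* Let $y^F_k$ be the full-search vector. There are two couplings, which respectively maintain

$$
y^F_{k,i}\le y_{k,i}\qquad\text{and}\qquad y_{k,i}\le y^F_{k,i+R}
$$

for all admissible indices. Deletion preserves each relation, because full search removes the largest entry and restricted search removes one of the $R$ largest. For the Gaussian step, $|y+N(0,t)|$ is stochastically increasing in $y\ge0$. We can therefore couple the matched entries monotonically, and sorting preserves the relation. Consequently,

$$
0\le\mathbb E\|y_d\|_2^2-\mathbb E\|y^F_d\|_2^2\le\mathbb E\max_{|Q|=R}\sum_{j\in Q}W_j(d)^2\le C\sqrt{Rs}=o(s).
$$

With (10), this proves $\mathbb E|D|\to0$.

*Additive signals.* The scores are now constant in $k$. Under (G1), the run selects only among the $d+R$ largest, so $|S_d\triangle S^F_d|\le2R$. The signs of the coefficients are independent of their magnitudes and of both selected sets. Therefore

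$$
\mathbb EV\le\mathbb E\|T-T_F\|^2=\mathbb E\sum_{j\in S_d\triangle S_d^F}g_{\{j\}}^2\le C\big(\mathbb E|S_d\triangle S_d^F|/s\big)^{1/2}\to0.\qquad∎
$$

## C Gaussian estimates for a probe feature

Assume from now on that the signal has interactions. A *probe* is a fresh copy of a feature's score field:

$$
H(S)=\sum_{U\subseteq S}z_U,\qquad z_U\sim N\Big(0,\ s\,a_{|U|+1}\Big/\tbinom{s}{|U|+1}\Big)\ \text{independently}.
$$

Write $P^*$ for its law and $\widetilde H=H-z_\varnothing$. In this appendix, $(S_k)$ and $(S'_k)$ are deterministic increasing chains with $|S_k|=|S'_k|=k$. Fix $K\le d$ and thresholds $t_k,t'_k\in[\beta,\infty]$. Define

$$
A=\{|H(S_k)|<t_k\text{ for all }k<K\},\qquad M=\max_{k<K}\{\widetilde H(S_k)-t_k\},
$$

and let $k^*$ be the least maximizer. Define $A'$, $M'$ and $l^*$ in the same way for the second chain. Put

$$
\mathcal E=\Big\{k^*\ge d/4,\ \ |M|\le\beta/4,\ \ \min_{k<K}\widetilde H(S_k)\ge-\beta/4\Big\},
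$$

$$
\Delta^*=\max\{|S_{k^*}\setminus S'_{l^*}|,\ |S'_{l^*}\setminus S_{k^*}|\}.
$$

Set $\Delta^*=\infty$ if $M'=-\infty$. Nesting gives

$$
\Delta^*\ge\max\{|k^*-l^*|,\ \Delta_{k^*}\}.\tag{11}
$$

We will use the following decomposition twice. If $Z$ is a nondegenerate sum of distinct $z_U$ with $U\ne\varnothing$, then

$$
\widetilde H(S)=\widehat H(S)+\theta(S)Z,\tag{12}
$$

with $\widehat H$ independent of $Z$. Here $\theta(S)\in[0,1]$ is the share of $\operatorname{Var}Z$ contributed by sets $U\subseteq S$.

**Lemma C.1 (Small ball)** Let $\Psi(k,l)$, $0\le k,l\le s$, be a centered Gaussian process with $\mathbb E\Psi(0,0)^2\le C$ and

$$
\mathbb E\{\Psi(k,l)-\Psi(k',l')\}^2\le C(|k-k'|+|l-l'|)/s.
$$

Then $\Pr\{\max|\Psi|\le\beta/4\}\ge c$.

*Proof.* At level $i\ge0$, round both indices down to multiples of $\lceil(s+1)4^{-i}\rceil$. Each value of $\Psi$ is $\Psi(0,0)$ plus increments between successive levels. There are at most $16^{2i+1}$ increments between levels $i$ and $i+1$, each with standard deviation at most $C2^{-i}$. Require $|\Psi(0,0)|\le\beta/8$, and bound each of these increments by $(\beta/32)(3/4)^i$ in absolute value.

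For centered jointly Gaussian variables, Šidák's (1967) inequality states that $\Pr\{|Z_i|\le w_i\ \forall i\}\ge\prod_i\Pr\{|Z_i|\le w_i\}$. Our requirements thus have probability at least

$$
c\prod_{i\ge0}\Pr\{|N(0,1)|\le c(3/2)^i\}^{16^{2i+1}}>0.\qquad∎
$$

**Lemma C.2 (Locating the maximum)** Let $0<u\le1$ and $d/4\le k_0<k_1<K$. If $k_1-k_0\ge us$ and $t_{k_1}^2\le2C_0/u$, then $P^*(\mathcal E,\ k^*>k_0)\ge e^{-C/u^2}$.

*Proof.* Use (12) with $Z=H(S_{k_1})-H(S_{k_0})$. By (8), its variance lies in $[cu,C]$. Projection does not increase increment variances, so Lemma C.1 gives $\max_k|\widehat H(S_k)|\le\beta/4$ with probability at least $c$. Fix such a $\widehat H$.

For $Z\ge0$, every $\widetilde H(S_k)\ge-\beta/4$, and the terms of $M$ with $k\le k_0$ are at most $-3\beta/4$. As a function of $Z$, $M$ is nondecreasing and 1-Lipschitz. It is at most $-3\beta/4$ at $Z=0$ and at least $3\beta/4$ at $Z=2t_{k_1}$. Hence $|M|\le\beta/4$ on a subinterval of $[0,2t_{k_1}]$ of length at least $\beta/2$. There the required event holds, and the density of $Z$ is at least $e^{-C/u^2}$. ∎

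**Lemma C.3 (Square-root separation)** Let $0<\delta\le1$. If $P^*(\mathcal E,\ \Delta^*\ge\delta s)\ge\rho>0$, then

$$
P^*(A\triangle A')\ge c\rho^2\sqrt{\frac{\delta}{\log\{e/(\rho\delta)\}}}.
$$

*Proof. Step 1: the maxima are rarely close.* Partition $\{0,\dots,K-1\}$ into at most $3/\delta$ intervals $I=[k_0,k_1]$ with $k_1-k_0\le\delta s/2$. For each $I$, let $l_I$ be the least $l\in[d/4,K)$ with $|S'_l\setminus S_{k_1}|\ge\delta s/2$. Skip $I$ if there is none. Use (12) with

$$
Z=H(S'_{l_I})-H(S'_{l_I}\cap S_{k_1}).
$$

Its variance $\tau^2$ is at least $c\delta$ by (8). We have $\theta(S_k)=0$ for $k\le k_1$ and $\theta(S'_l)=1$ for $l\ge l_I$.

Condition on $\widehat H$. Lowering $Z$ fixes the terms of $M$ up to $k_1$ and cannot raise later ones. So $\{k^*\in I\}=\{Z\le w\}$ for some $w\in[-\infty,\infty]$, and $M$ is constant on this event. On $\{l^*\ge l_I\}$, the difference $M'-Z$ is constant. Thus, for $\eta,\Theta>0$, the event

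$$
\{k^*\in I,\ l^*\ge l_I,\ |M-M'|\le\eta,\ Z\ge-\Theta\tau\}
$$

confines $Z$ to an interval of length at most $2\eta$ inside $[-\Theta\tau,w]$. The standard normal density and distribution function satisfy $\varphi(z)\le(1+\Theta)\Phi(z)$ for $z\ge-\Theta$. The conditional probability of the event is therefore at most

$$
\frac{2\eta}{\tau}(1+\Theta)\,\Phi(w/\tau)=\frac{2\eta}{\tau}(1+\Theta)\,P^*(k^*\in I\mid\widehat H).
$$

If $k^*\in I$, $l^*\ge d/4$ and $|S'_{l^*}\setminus S_{k^*}|\ge\delta s$, then $l_I$ exists and $l^*\ge l_I$. Averaging and summing over $I$ gives

$$
P^*\big(l^*\ge d/4,\ |S'_{l^*}\setminus S_{k^*}|\ge\delta s,\ |M-M'|\le\eta\big)\le\frac{C(1+\Theta)\eta}{\sqrt\delta}+\frac3\delta e^{-\Theta^2/2}.
$$

The same bound holds with the chains exchanged. On $\mathcal E\cap\{\Delta^*\ge\delta s\}$, the first version covers $l^*\ge k^*$ and the second covers $l^*<k^*$. Choose $\Theta^2=2\log\{24/(\rho\delta)\}$ and $\eta=c\rho\sqrt\delta/\Theta\le\beta/4$, with $c$ small. Then

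$$
P^*(\mathcal E,\ |M-M'|>\eta)\ge\rho/2.
$$

*Step 2: the main effect separates the events.* Fix $\widetilde H$ in this event and vary $z_\varnothing$. For $|z_\varnothing|\le\beta/2$, every $H(S_k)\ge-3\beta/4>-t_k$. Hence $A$ holds on $(-M-\eta,-M)$ and fails on $(-M,-M+\eta)$.

The values of $z_\varnothing$ giving $A'$ form an interval. If it is nonempty, its right endpoint is $-M'$, which is farther than $\eta$ from $-M$. So either $A'$ fails throughout $(-M-\eta,-M)$, or it holds throughout $(-M,-M+\eta)$. In both cases, $A\triangle A'$ holds on an interval of length $\eta$ inside $[-\beta/2,\beta/2]$. Since $z_\varnothing\sim N(0,a_1)$, we obtain $P^*(A\triangle A')\ge c\rho\eta$. ∎

## D Proof of split chaos and the criterion

### D.1 Unselected features behave as probes

Condition on the masks of both runs and fix $K\le d$. Reveal the first run through $K$ steps, and then reveal the second run one step at a time. For $l\le K$, put $Q_l=[s]\setminus(S_K\cup S'_l)$. Let $\mathcal H_l$ record the masks, the revealed choices, and all $g_U$ with $U\cap Q_l=\varnothing$.

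For a feature $j$, set $t^j_k=b_k$ if $j\in\xi_k$, and $t^j_k=\infty$ otherwise. Define $t'^j_k$ from the second run. The corresponding probe events are

$$
A^j=\{|H(S_k)|<t^j_k\ \forall k<K\},\qquad A'^j_l=\{|H(S'_k)|<t'^j_k\ \forall k<l\}.
$$

Under $P^*$, the chains and thresholds are held fixed.

**Lemma D.1 (Conditional law)** Given $\mathcal H_l$, the families $(\sqrt s\,g_{U\cup\{j\}}:U\cap Q_l=\varnothing)$, $j\in Q_l$, are independent. Family $j$ has the law of the probe conditioned on $A^j\cap A'^j_l$.

*Proof.* Fix the two sequences of choices. The runs produce them exactly when two kinds of comparisons hold. Comparisons among features outside $Q_l$ involve only recorded coefficients, which also determine the thresholds. For each $j\in Q_l$, the remaining comparisons say that family $j$ satisfies $A^j\cap A'^j_l$. These families are disjoint from each other and from the recorded coefficients, so the conditional Gaussian law factors. ∎

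**Lemma D.2 (Counting disagreements)** With probability at least $1-2/s$, for every $K\le d$,

$$
\sum_{j\notin S_K\cup S'_K}P^*(A^j\triangle A'^j_K)\le4\Delta_K+8\log s.\tag{13}
$$

*Proof.* Fix $K$ and condition on $\mathcal H_l$. For $j\in Q_l\cap\xi'_l$, let

$$
F_j(t)=P^*(|H(S'_l)|<t\mid A^j\cap A'^j_l).
$$

By Lemma D.1, the largest absolute score of these features has the continuous distribution function $F=\prod_jF_j$. Put $\lambda_l=-\log F(b'_l)$ and $I_l=\mathbf 1\{J'_l\in Q_l\}$.

Let $w$ be the largest absolute score among exposed features of $S_K\setminus S'_l$, or zero if there are none. It is $\mathcal H_l$-measurable. Put $\lambda^*=-\log F(w)$. The probability integral transform gives $\lambda_l=\min(E,\lambda^*)$ and $I_l=\mathbf 1\{E<\lambda^*\}$ almost surely, with $E$ standard exponential. Therefore

$$
\mathbb E[e^{\lambda_l/2}2^{-I_l}\mid\mathcal H_l]=\int_0^{\lambda^*}\tfrac12e^{-t/2}\,dt+e^{-\lambda^*/2}=1.
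$$

If $Q_l\cap\xi'_l$ is empty, then $\lambda_l=0$ and the expectation is at most one. Since $\sum_{l<K}I_l=\Delta_K$, Markov's inequality gives $\sum_{l<K}\lambda_l\le2\Delta_K+4\log s$ with probability at least $1-s^{-2}$.

For $j\in Q_K$, the contributions of $j$ to $\sum_l\lambda_l$ telescope to $-\log P^*(A'^j_K\mid A^j)$, which is at least $P^*(A^j\setminus A'^j_K)$. All other contributions are nonnegative. Exchange the runs, add the two bounds, and take a union bound over $K$. ∎

Let $\mathcal E^j$ be the event $\mathcal E$ for the thresholds of feature $j$. Suppose the first run is good, $L\ge2R$, and $K-2L\ge d/4$. Apply (9) on $[K-L,K)$ and then Lemma C.2 with $k_0=K-2L$. For all but $R$ features $j\notin S_K$,

$$
P^*(\mathcal E^j,\ k^*>K-2L)\ge\exp\{-C(s/L)^2\}.\tag{14}
$$

### D.2 The masks create a disagreement

We show that, with probability tending to one,

$$
\Delta_K\ge1\quad\text{for all }d/2\le K\le d.\tag{15}
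$$

Fix such a $K$ and condition on a good first run. For $j\in[s]\setminus S_K$, define

$$
\mu_j(k)=P^*(\mathcal E^j,\ k^*=k),\qquad \rho_j=\sum_{k<K}\mu_j(k)\mathbf 1\{j\notin\xi'_k\}.
$$

The weights $\mu_j(k)\in[0,1]$ are independent of the second run's masks. By (14) with $L=\lfloor d/10\rfloor$, their total is at least $cs$. Thus $\sum_j\rho_j$ has conditional mean at least $c(1-\gamma)s\ge cs^{4/5}$.

Exponential moments of a sum sampled without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). The Chernoff bound therefore gives $\sum_j\rho_j\ge cs^{4/5}$, except with probability $\exp(-cs^{4/5})$. With probability tending to one, this holds for every $K$, both runs are good, and (13) holds.

On that event, suppose $\Delta_K=0$. Then every $j\notin S_K$ appears in (13). If $j\notin\xi'_{k^*}$, then $t'^j_{k^*}=\infty$, so $l^*\ne k^*$ or $M'=-\infty$. In either case $\Delta^*\ge1$. Lemma C.3 with $\delta=1/s$, followed by Cauchy–Schwarz, yields

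$$
8\log s\ge\frac{c}{\sqrt{s\log s}}\sum_{j:\rho_j\ge1/s}\rho_j^2\ge\frac{c\,s^{1/10}}{\sqrt{\log s}}.
$$

This is false for large $s$, which proves (15).

### D.3 Interactions amplify it

Assume both runs are good and that (13) and (15) hold. Put $i_*=\lceil3\log\log s\rceil$ and $L_i=\lfloor d/(8i^2)\rfloor$ for $1\le i\le i_*$. Then $L_i\ge2R$ and $2\sum_iL_i<d/2$. Define

$$
\delta_i=\min\{\Delta_k/s:\ d-2(L_1+\dots+L_i)\le k\le d\}.
$$

Thus $\delta_0=\Delta_d/s$, and every $\delta_i\ge1/s$.

Take $K$ in the range defining $\delta_{i-1}$. By (11), $k^*>K-2L_i$ implies $\Delta^*\ge\delta_is$. Equation (14) and Lemma C.3 then give

$$
P^*(A^j\triangle A'^j_K)\ge e^{-Ci^4}\delta_i^{2/3}
$$

for all but $R$ of the features in (13). Either $\Delta_K\ge(1-\alpha)s/2$, or (13) has at least $(1-\alpha)s/2$ terms. In the second case,

$$
4\Delta_K+8\log s\ge c\,s\,e^{-Ci^4}\delta_i^{2/3}.
$$

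The right side is at least $s^{1/3-o(1)}$, so it absorbs the logarithm. After enlarging $C$, both cases give $\delta_{i-1}\ge e^{-Ci^4}\delta_i^{2/3}$. Iterating,

$$
\log\frac1{\delta_0}\le C\sum_{i\ge1}i^4(2/3)^{i-1}+(2/3)^{i_*}\log s\le C.
$$

Hence $\Delta_d\ge c_1s$ for a constant $c_1>0$. This is the first assertion of Theorem 3.3.

### D.4 From features to predictions

Different selected sets could in principle give nearly equal predictions. We exclude this by finding many independent signs in $T'(x)-T(x)$. Take $K=d$ and define the probe event

$$
\Gamma^j_l=\{|H(S_k)-2H(S_k\cap S'_l)|<t^j_k\ \text{ for all }k<d\}.
$$

Call a feature $j=J'_l\notin S_d$ *reversible* if its own score field satisfies $\Gamma^j_l$. Let $N$ be the number of reversible features.

*Many features are reversible.* Define

$$
\nu_l=\sum_{j\in Q_l\cap\xi'_l}P^*\big(\Gamma^j_l,\ |H(S'_l)|\ge b'_l\ \big|\ A^j\cap A'^j_l\big).
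$$

By Lemma D.1, given $\mathcal H_l$ and the other scores, the probability that $j$ wins and is reversible equals its summand with $b'_l$ replaced by the best competing score. That score is at most $b'_l$. Hence

$$
\Pr\{J'_l\text{ is reversible}\mid\mathcal H_l\}\ge\mathbb E[\nu_l\mid\mathcal H_l].
$$

Also $0\le\nu_l\le\lambda_l$ and $\mathbb E\lambda_l^2\le2$. The Doob decomposition therefore gives

$$
N\ge\sum_l\nu_l-O_P(\sqrt s).\tag{16}
$$

Suppose both runs are good and $\Delta_d\ge c_1s$. Put $L=\lfloor\min(c_1,1-\alpha)s/4\rfloor$. Let $l_1$ be the first $l$ with $|S'_l\setminus S_d|=L$, and put $l_2=l_1+L$. Then $l_2\le d$ and $|Q_{l_2}|\ge(1-\alpha)s/2$.

Extend the second chain arbitrarily to $S'_s=[s]$, and set $S_k=S_d$ for $k>d$. By (8) and Lemma C.1, the event

$$
\mathcal B=\Big\{\max_{k,l\le s}|H(S_k\cap S'_l)|\le\beta/4\Big\}
$$

has $P^*$-probability at least $c$. It implies $A^j$ and every $\Gamma^j_l$. Dropping the conditioning denominators in $\nu_l$ and summing over $l<l_2$ gives

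$$
\sum_l\nu_l\ge\sum_{j\in Q_{l_2}}P^*(\mathcal B\setminus A'^j_{l_2}).
$$

By (9), all but $R$ of these features have $t'^j_l\le C$ at some $l\in[l_1,l_2)$. For this $l$, the variable $H(S'_l)-H(S'_l\cap S_d)$ has variance at least $c$ by (8). It is independent of all $z_U$ with $U\subseteq S_d$, which determine $\mathcal B$. Given $\mathcal B$, it therefore pushes $|H(S'_l)|$ above $t'^j_l$ with probability at least $c$. Thus $\sum_l\nu_l\ge cs$. By (16), $N\ge cs$ with probability tending to one.

*Reversible features carry independent signs.* Fix the masks, both sequences of choices, and the set of reversible features. For a reversible $j=J'_l$, negate all $g_{U\cup\{j\}}$ with $U\subseteq S'_l$. This preserves the Gaussian law and has the following effects.

- In the second run, these coefficients enter only the scores of $j$ up to its selection, and they negate those scores. All choices and all $b'_k$ are unchanged. Only the $l$-th term of $T'(x)$ in (7) changes sign.
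- In the first run, they enter only the scores of $j$, because $j\notin S_d$. These become $H_j(S_k)-2H_j(S_k\cap S'_l)$. By reversibility, $j$ still never wins. All choices, all $b_k$ and $T(x)$ are unchanged.
- The conditions $A^j$ and $\Gamma^j_l$ are exchanged, so $j$ remains reversible. The reversibility of other features involves no coefficient containing $j$.

Flips for different features act on disjoint coefficients. Conditional on the orbit under these flips, $T'(x)-T(x)$ is therefore a constant plus $N$ terms $\pm b'_l/\sqrt s$ with independent fair signs.

Erdős (1945) proved that a sum of $N$ terms with independent fair signs, each of magnitude at least $w$, lies in a given open interval of length $2w$ with probability at most $2^{-N}\binom{N}{\lfloor N/2\rfloor}\le N^{-1/2}$. The event $\{N\ge cs,\ \min_lb'_l\ge\beta\}$ is invariant under the flips. On it, the conditional probability of $|T'(x)-T(x)|\le\epsilon$ is at most

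$$
C(1+\epsilon\sqrt s/\beta)/\sqrt N\le C\epsilon+Cs^{-1/2}.
$$

This proves (6) and completes the proof of Theorem 3.3. ∎

### D.5 Proof of Theorem 2.1

By (5) and Proposition 3.2, $G-(1-B^{-1})V\to0$ in $L^1$. The additive statement of that proposition now gives part (ii).

For part (i), use $V=\frac12\mathbb E[\{T(x)-T'(x)\}^2\mid f]$. If $V\le\epsilon$, Markov's inequality gives $|T(x)-T'(x)|\le2\sqrt\epsilon$ with conditional probability at least $1/2$. By (6),

$$
\Pr\{V\le\epsilon\}\le C\sqrt\epsilon+o(1).
$$

Since $V\ge0$, a small fixed $\epsilon$ gives $\liminf\mathbb EV\ge c$. Both statements in (4) follow from $1-B^{-1}\ge1/2$. ∎

## E Proofs of the consequences

### E.1 Proof of Corollary 4.1

Here $r_k=1$ for $k\ge1$. Properties (G1) and (G2) hold for these steps, while (G3) and (G4) hold as stated. The proof of Lemma 3.1 is unchanged, since the root has one candidate. In Appendix B.2, start both couplings with $y_0=y_0^F$. Deleting any one entry at the root preserves both order relations, so $\mathbb E|D|\to0$.

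A feature not selected at a root is hidden there. Its threshold at step zero is infinite, so all thresholds needed in Appendices D.3 and D.4 remain at least $\beta$.

The feature $J_0$ is uniform on $[s]$ and independent of the second run. With probability at least $1-\alpha$, it lies outside $S'_d$, which implies (15). Apply Appendices D.3 and D.4 on this event, conditioning on the root's sign in the last step. This gives

$$
\Pr\{|T(x)-T'(x)|\le\epsilon\}\le\alpha+C\epsilon+o(1).
$$

Hence $\liminf\mathbb EV\ge c$, and (5) concludes the proof. ∎

### E.2 Proof of Corollary 4.2

Take $\zeta$ with $(1+\zeta)\alpha<1$. Put $n'=\lfloor n^{1+\zeta}\rfloor$ and $d'=\lfloor\log_2(n's^{-26})\rfloor$, so that $d'/d\to1+\zeta$. Let $h$ be $f$ minus its full-search population tree of depth $d'$. By (7), Cauchy–Schwarz and the fourth-moment bound on the walks,

$$
\mathbb E\|f-T_F\|^2-\mathbb E\|h\|^2=s^{-1}\,\mathbb E\sum_{d\le k<d'}b_k^2\le C\sqrt\zeta+o(1).\tag{17}
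$$

We claim that each tree $\widetilde T$ in $\widetilde f$ satisfies $\mathbb E\langle\widetilde T,h\rangle\to0$, uniformly over stopping rules.

Let $\mathsf C$ be the depth-$d'$ population cell of $x$. By Appendix B.1, with probability $1-O(s^{-9/2})$, it is a node of the fully grown sample tree and holds at most $4s^{26}$ bootstrap rows. The product $|\widetilde Th|$ is at most $2\|f\|_\infty\max_i|Y_i|$, which has second moment $O(s^2)$. The exceptional cells therefore contribute $o(1)$.

On any other cell, a constant $\widetilde T$ contributes zero. Otherwise $\mathsf C$ is a union of at most $4s^{26}$ leaves. Put $k=\lceil32\log_2s\rceil$. Leaves more than $k$ levels below $\mathsf C$ occupy at most a fraction $4s^{-6}$ of it, and also contribute $o(1)$.

On a remaining leaf, replace $h$ by its leaf mean. If $Q$ is the set of at most $k$ additional split features, this mean is

$$
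s^{-1/2}\sum_{j\in Q}W_j(d')+Z_Q.
$$

Here $Z_Q$ sums coefficients with at least two indices in $Q$. Given the run, it is centered Gaussian with variance at most $Ck/s$. The maximum absolute leaf mean over the at most $(s+1)^k$ choices of $Q$ therefore has second moment $O(\log^3s/s)$.

The leaf value is at most $M_{\mathsf C}=\max_{X_i\in\mathsf C}|Y_i|$ in absolute value. Every population cell has volume $2^{-d'}$, and $Y$ is Gaussian after averaging over the prior. Thus

$$
\mathbb EM_{\mathsf C}^2\le\big(n'2^{-d'}\,\mathbb E|Y|^{2k}\big)^{1/k}=O(\log s).
$$

Cauchy–Schwarz proves the claim. Since $\langle f,h\rangle=\|h\|^2$,

$$
\mathbb E\|f-\widetilde f\|^2\ge2\,\mathbb E\langle f-\widetilde f,h\rangle-\mathbb E\|h\|^2=\mathbb E\|h\|^2-o(1).
$$

Theorem 2.1 and Lemma 3.1 give $\mathbb E\|\widehat f_{B,m}-f\|^2\le\mathbb E\|f-T_F\|^2-c+o(1)$. Combine these bounds with (17), choosing $\zeta$ so that $C\sqrt\zeta\le c/2$. ∎
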